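# Sharp slowdown of the Glauber dynamics for the hardcore model on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading asymptotics of the rate at which the relaxation time of the continuous-time hardcore Glauber dynamics grows with the height of the $k$-ary tree. For the broadcast measure, when $\lambda/\ln^2k\to\infty$ and $\ln\lambda=o(k)$, the growth factor per level is
$$(z_*+o(1))\frac{\lambda}{\ln^2(k\lambda)},$$
where $z_*=0.3444\ldots$ solves $4z^3-4z^2-2z+1=0$. The previous lower bound had the order of the square root of this quantity. For the slowest boundary condition, when $\lambda\to\infty$ and $\ln\lambda=o(k)$, the factor is $(z_*+o(1))\lambda/\ln^2\lambda$. This range includes fugacities far below the reconstruction threshold.

## 1 Introduction

Bhatnagar, Sly and Tetali [2] proved that the hardcore model on the $k$-ary tree has non-reconstruction for $\lambda<(\ln 2-o(1))\ln^2k/(2\ln\ln k)$. Reconstruction holds for $\lambda>(e+o(1))\ln^2k$ by a result of Brightwell and Winkler [3]. In [2] the Glauber dynamics is expected to be fast below the threshold and polynomially slower above it, and the lack of sharp bounds is pointed out.

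We prove lower bounds on this slowdown, and upper bounds that match them to the leading constant. Let $T_h$ be the $k$-ary tree of height $h$, and let each vertex update at rate one. Write $\tau_h$ for the relaxation time under the broadcast measure, and $\tau_h^{\max}$ for the largest relaxation time over all boundary conditions. Let $z_*=0.3444\ldots$ be the unique root in $(0,1)$ of
$$4z^3-4z^2-2z+1=0 .$$

**Theorem 1.** *For every $\eta>0$ there is $C$ such that, if $k\ge C$ and $C\ln^2k\le\lambda\le e^{k/C}$, then for all sufficiently large $h$,*
$$(z_*-\eta)\frac{\lambda}{\ln^2(k\lambda)}\le\tau_h^{1/h}\le(z_*+\eta)\frac{\lambda}{\ln^2(k\lambda)} .$$

Thus the scale $\ln^2k$ of [2, 3] also measures the slowdown well above the threshold. Our second theorem shows how far the result of [2] is from giving fast mixing uniformly in the boundary condition.

**Theorem 2.** *For every $\eta>0$ there is $C$ such that, if $C\le\lambda\le e^{k/C}$, then for all sufficiently large $h$,*
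$$(z_*-\eta)\frac{\lambda}{\ln^2\lambda}\le(\tau_h^{\max})^{1/h}\le(z_*+\eta)\frac{\lambda}{\ln^2\lambda} .$$

At the top of the non-reconstruction range of [2], the slowest boundary condition therefore already costs a factor of order $\ln^2k/(\ln\ln k)^3$ per level.

### 1.1 The Hardcore Model

On a finite rooted tree, the hardcore measure gives an independent set $\sigma$ probability proportional to the product of the fugacities of its vertices. Let $\mu_v$ be this measure on the subtree $T_v$ taken by itself, and let $\mu_v^s$ be $\mu_v$ conditioned on $\sigma_v=s$. The subtrees of the children $u$ of $v$ are independent, with laws $\mu_u$ under $\mu_v^0$ and laws $\mu_u^0$ under $\mu_v^1$.

The *odds* of $v$ are $\omega_v=\mu_v(\sigma_v=1)/\mu_v(\sigma_v=0)$. If $v$ has fugacity $\lambda$, then
$$\omega_v=\lambda e^{-\ell_v},\qquad \ell_v:=\sum_{u\text{ child of }v}\ln(1+\omega_u).\tag{1}$$

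A *boundary condition* on $T_h$ fixes the spins of the leaves, and all other vertices have fugacity $\lambda$. The *broadcast measure* instead gives the leaves the fugacity $\omega$ determined by $\lambda=\omega(1+\omega)^k$, so that all odds equal $\omega$. This is the Markov model of [2] except for the law of the root, which changes the relaxation time by a factor bounded in $h$.

It suffices to prove the theorems along sequences of $(k,\lambda)$ that satisfy their hypotheses with $C\to\infty$. All asymptotic notation refers to such a sequence, and is uniform in the height and the boundary condition. In the setting of Theorem 1, the identity $k\lambda=k\omega(1+\omega)^k$ gives
$$\omega\to0,\qquad k\omega\sim k\ln(1+\omega)\sim\ln(k\lambda)=o(\sqrt\lambda).\tag{2}$$

### 1.2 The Glauber dynamics

Each unfixed vertex $x$ resamples its spin at rate one, conditionally on all other spins. With $\mathrm{Var}_x$ denoting this conditional variance, the Dirichlet form and relaxation time are
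$$\mathcal D(f)=\sum_x\mu(\mathrm{Var}_xf),\qquad \tau=\sup_f\frac{\mathrm{Var}_\mu f}{\mathcal D(f)} .$$
The discrete-time chain on $n$ unfixed vertices has relaxation time $n\tau$. We write $\mathcal D_v$ and $\mathcal D_v^s$ for the forms of $\mu_v$ and $\mu_v^s$. Their square roots are seminorms, and
$$\mathcal D_v^0+\omega_v\mathcal D_v^1\le(1+\omega_v)\mathcal D_v.\tag{3}$$

### 1.3 Related Work

Berger, Kenyon, Mossel and Peres [1] showed that bounded $\tau_h$ implies non-reconstruction. Conversely, Sly and Zhang [8] proved $O(n\log n)$ mixing for the hardcore broadcast measure when it has non-reconstruction and lies strictly below the Kesten–Stigum bound. Martinelli, Sinclair and Weitz [6] proved fast mixing at every fugacity when the boundary is free. On arbitrary trees the relaxation time is optimal at small constant fugacity [5], and indeed for $\lambda<e^2$ [4]. For colourings, the leading exponent of the slowdown was found in [9].

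The closest work is by Restrepo, Štefankovič, Vera, Vigoda and Yang [7]. For $\omega=(1+\delta)\ln k/k$ they placed the discrete relaxation time between $n^{1+\delta/2-o(1)}$ and $n^{1+\delta+o(1)}$, both for the broadcast measure and for the slowest boundary condition. Their lower bound for the broadcast measure is $\sqrt\lambda/(1.01k\omega)$ per level. For fixed $\delta>0$, letting $h\to\infty$ and then $k\to\infty$, our theorems give the exponent
$$1+\delta-\frac{\ln\ln k}{\ln k}+\frac{\ln c+o(1)}{\ln k}.$$
Here $c=z_*/(1+\delta)$ for the broadcast measure and $c=z_*(1+\delta)/\delta^2$ for the slowest boundary condition, so the two exponents differ. We do not treat the broadcast measure in the window $\lambda=\Theta(\ln^2k)$, and our upper bounds concern only the relaxation time.

From [7] we take the idea of using a reconstruction algorithm as a test function, which appears in [1] for recursive majority. We also follow [7] in building boundary conditions recursively from two kinds of subtree. The algorithm used in [7] is that of [3], which declares a vertex occupied when none of its children is declared occupied. Its output is sensitive to long alternating paths.

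Our argument runs as follows. We refine this algorithm so that it records the lengths of alternating paths and lets the shorter of two competing paths decide. The dominant pivotal configurations are then chains of paths of even order, and $z_*$ comes from counting their maximum independent sets. For the upper bounds we show that every such chain gives a route for changing the root, and that these routes use almost disjoint parts of the Dirichlet form.

## 2 Proof of the lower bounds

A *block of size $b\ge1$* is a path $x_1,\dots,x_{2b}$ rooted at $x_{b+1}$. Its *tip* is a further child of $x_{2b}$, which does not belong to the block. For $s,t\in\{0,1\}$ let
$$M_b^\lambda(s,t)=\sum_I\lambda^{|I|-b},$$
where $I$ runs over the independent sets of the block that give its root spin $s$ and are compatible with spin $t$ at the tip. Put $M_b=\lim_{\lambda\to\infty}M_b^\lambda$, and
$$M^\lambda(z)=\sum_{b\ge1}z^bM_b^\lambda,\qquad M(z)=\sum_{b\ge1}z^bM_b .$$
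The partition function of a path on $a$ vertices satisfies $Z_a=Z_{a-1}+\lambda Z_{a-2}$, so by induction
$$Z_a\le(1+\sqrt\lambda)^{a+1}.\tag{4}$$

**Lemma 2.1.** *The spectral radius of $M(z)$ is less than $1$ for $0<z<z_*$ and equals $1$ at $z_*$. For $0<z\le1/2$ we have $M^\lambda(z)\to M(z)$ as $\lambda\to\infty$.*

**Proof.** The independent sets of size $b$ in a block are $\{x_1,x_3,\dots,x_{2i-1}\}\cup\{x_{2i+2},x_{2i+4},\dots,x_{2b}\}$ for $0\le i\le b$. Only $i=b$ allows an occupied tip. Hence
$$M_b=\begin{pmatrix}\lfloor b/2\rfloor+1&\mathbf 1_{b\text{ odd}}\\ \lceil b/2\rceil&\mathbf 1_{b\text{ even}}\end{pmatrix},\qquad M(z)=\frac1{1-z^2}\begin{pmatrix}\frac z{1-z}+z^2&z\\ \frac z{1-z}&z^2\end{pmatrix},$$
and
$$(1-z^2)^2\det(\mathrm{Id}-M(z))=(1+z)(4z^3-4z^2-2z+1).$$
The spectral radius is an eigenvalue and increases continuously from $0$ to $\infty$ on $(0,1)$. This gives the first claim.

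The entries of $M_b^\lambda$ are non-increasing in $\lambda$, and by (4) they are at most $11\cdot1.21^b$ at $\lambda=100$. Dominated convergence gives the second claim. $\square$

Both lower bounds will follow from the next proposition.

**Proposition 2.2.** *For every $0<z<z_*$ there is $\varepsilon_0>0$ such that the following holds whenever $d\ge1$ and $\varepsilon:=d^2/\lambda\le\varepsilon_0$. Suppose that, for each $h\ge0$, vertices of height $h$ have odds $\omega_h$, and vertices of height $h+1$ have $k_h\ge2$ children and fugacity at least $\lambda$. Suppose also that $k_h\omega_h\le d$ and $\inf_h\omega_h>0$. Then the tree of height $h$ has relaxation time at least $c(z/\varepsilon)^h$, where $c>0$ does not depend on $h$.*

#### The labels

Order the non-negative integers by
$$0\prec2\prec4\prec\cdots\prec5\prec3\prec1 .$$
Two labels *clash* if the numerically smaller one is odd. The function $t(a)=-(-2)^{-a}$ is increasing for $\prec$, and $a,b$ clash exactly when $t(a)+t(b)>0$. So a clash persists when either label increases in $\prec$.

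Label each leaf by its spin. For an internal vertex $v$ set
$$a(v)=\begin{cases}0&\text{if the labels of two children clash,}\\ 1+\max_\prec\{a(u):u\text{ child of }v\}&\text{otherwise.}\end{cases}$$
Call a vertex odd or even according to its label. An internal vertex is odd exactly when all its children are even, so the parities run the algorithm of [3].

Let $G_m(v)$ be the indicator that $a(v)\le m$ and $a(v)\equiv m\pmod 2$. Let $\Pi_m(v)$ be the number of leaves below $v$ at which flipping the input changes $G_m(v)$. In particular $G_{-1}=\Pi_{-1}=0$. Our test function is $G_0$ at the root.

**Lemma 2.3.** *For $m\ge0$, with $u,w$ ranging over the children of $v$,*
$$\begin{aligned}\Pi_m(v)\le{}&\sum_u\Pi_{m-1}(u)\,\mathbf 1\{\text{all other children are even}\}\\&+\mathbf 1_{m\text{ even}}\sum_{u\ne w}\sum_{b>m}\mathbf 1\{a(w)=b\}\,\Pi_{b-1}(u)\,\mathbf 1\{\text{all children except }u,w\text{ are even}\}.\end{aligned}$$

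**Proof.** For odd $m$ we have $G_m(v)=\prod_uG_{m-1}(u)$, which gives the bound.

For even $m$, we have $G_m(v)=1$ exactly when two children clash or some child has $G_{m-1}=1$. Fix the labels of the siblings of $u$, and suppose that $G_m(v)$ still depends on $a(u)$. Then no two siblings clash, so at most one is odd.

Let $w$ be a sibling with the $\prec$-largest label $b$. The other siblings are even, and $u$ clashes with some sibling if and only if it clashes with $w$. The label $b$ cannot be odd and less than $m$, since then $G_m(v)$ would be constant. In the remaining cases
$$G_m(v)=\begin{cases}G_{m-1}(u)&b\text{ even},\ b\le m,\\ G_{b-1}(u)&b\text{ even},\ b>m,\\ 1-G_{b-1}(u)&b\text{ odd},\ b>m.\end{cases}$$
Summing over $u$ proves the lemma. $\square$

Write $\mu_h,\mu_h^s$ for the measures at height $h$. To a non-negative function $\psi$ on that tree we associate the column vector
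$$\langle\psi\rangle_h=\big(k_h\,\mu_h^0(\psi),\ k_h\omega_h\,\mu_h^1(\psi)\big).$$
Inequalities between vectors or matrices are entrywise. Set $\xi=e^{2\varepsilon}$ and $\mathbf e=(1,0)$, and define
$$B(p,q)=\frac d\lambda\big((p_0+p_1)(q_0+q_1),\ \lambda p_0q_0\big),\qquad Wq=B(\mathbf e,q).$$
Apart from a factor $d/\lambda$ per vertex, these are the recursions for the hardcore partition function at a vertex with two children or one child. Therefore
$$B(W^b\mathbf e,W^{b-1}q)=\varepsilon^bM_b^\lambda q,\qquad W^2\ge\varepsilon\,\mathrm{Id}.\tag{5}$$

**Lemma 2.4.** *Let $\varepsilon\le1/4$, and let $\chi,\psi\ge0$ be functions on the tree of height $h$. Then:*

a) $\big\langle\sum_u\psi(u)\mathbf 1\{\text{other children even}\}\big\rangle_{h+1}\le\xi W\langle\psi\rangle_h$.

b) $\big\langle\sum_{u\ne w}\chi(w)\psi(u)\mathbf 1\{\text{other children even}\}\big\rangle_{h+1}\le\xi B(\langle\chi\rangle_h,\langle\psi\rangle_h)$.

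c) $\langle\mathbf 1\{a=b\}\rangle_h\le\xi^bW^b\mathbf e$ *for every $b\ge1$.*

**Proof.** Put $t_h=k_h\omega_h\mu_h^1(\text{even})$, so that $\mu_h(\text{even})\le(1+t_h/k_h)/(1+\omega_h)$. The hypotheses and (1) give $k_{h+1}(1+\omega_h)^{-k_h}\le d/\lambda$. Hence, for $i=0,1,2$,
$$k_{h+1}\,\mu_h(\text{even})^{k_h-i}\le e^{t_h}\frac d\lambda(1+\omega_h)^i.\tag{6}$$
The case $i=0$ bounds $k_{h+1}\mu_{h+1}^0(\text{odd})$. An even internal vertex has an odd child, so
$$t_{h+2}\le d\,k_{h+1}\mu_{h+1}^0(\text{odd})\le\varepsilon e^{t_h}.$$
Since $t_0=t_1=0$, it follows that $t_h\le2\varepsilon$ for all $h$.

The coordinates of $\langle\psi\rangle_h$ sum to $k_h(1+\omega_h)\mu_h(\psi)$. So (6) with $i=1,2$ gives the first coordinates of a) and b). For the second coordinates, drop the condition on the other children.

Part c) is immediate for $h=0$, and for $b=1$ it follows from (6). A vertex with label $b+1\ge2$ has a child with label $b$, and all its other children are even. So a) completes the induction. $\square$

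**Proof of Proposition 2.2.** Choose $\zeta>1$ with $\zeta^2z<z_*$, and let $q>0$ be the Perron vector of $M(\zeta^2z)$. Since $\lambda\ge1/\varepsilon_0$, Lemma 2.1 lets us choose $\varepsilon_0$ so small that
$$M^\lambda(\zeta^2z)q\le q,\qquad \xi/\zeta+\varepsilon/z^2\le1.\tag{7}$$
Put $\rho=\varepsilon/z$. We claim that for some $K$ and all $h,m\ge0$,
$$\langle\Pi_m\rangle_h\le K\rho^{h-m}\zeta^mW^mq.\tag{8}$$
For $h=0$ we have $\Pi_m\le1$. By (5), the vector $\rho^{-m}W^mq$ is at least $q$ for even $m$ and at least $\rho^{-1}Wq$ for odd $m$. So (8) holds at $h=0$ for large $K$.

Assume (8) at height $h$, and apply Lemmas 2.3 and 2.4. The first sum in Lemma 2.3 vanishes for $m=0$. For $m\ge1$ it contributes at most $\xi/\zeta$ times the desired bound at height $h+1$. By (5) and (7), the second sum contributes at most
$$K\rho^{h+1}\sum_{b\ge1}\xi^{b+1}\zeta^{b-1}z^bM_b^\lambda q\le K\rho^{h+1}q .$$
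For $m=0$ this is the desired bound. For even $m\ge2$ it is at most $\varepsilon/z^2$ times the desired bound, because $\rho^{-m}W^m\ge(z^2/\varepsilon)\mathrm{Id}$. So (8) follows from (7).

The function $G_0$ depends only on the leaves, and therefore $\mathcal D(G_0)\le\mu_h(\Pi_0)\le K(q_0+q_1)\rho^h$.

It remains to bound its variance. By Lemma 2.4(c), (4) and (6),
$$\mu_h^0(a\ne0)\le\sum_{b\ge1}(2\xi\sqrt\varepsilon)^b,\qquad \mu_h^1(a=0)\le\xi d/\lambda .$$
Both are below $1/2$ for small $\varepsilon_0$. The odds $\omega_h$ are bounded above and away from zero, so $\mathrm{Var}\,G_0$ is bounded away from zero. $\square$

Taking $d=k\omega$ and using (2) gives the lower bound in Theorem 1.

#### A slow boundary condition

Work in the setting of Theorem 2, and fix a small $\gamma>0$. At each height $h\ge1$, one of the two constant boundary conditions gives the root odds at most $1/(k\lambda)$, and the other gives it odds at least $\lambda-1$. Indeed, at height $1$ the odds are $0$ and $\lambda$, and the claim propagates by (1) because
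$$\lambda\Big(1+\frac1{k\lambda}\Big)^{-k}\ge\lambda-1,\qquad \lambda^{1-k}\le\frac1{k\lambda}.$$
Call these subtrees *off* and *on* respectively.

We now define *active* subtrees, with odds $x_h\in[\gamma/2,1]$. At height $2$, take one child on and the others off, so that $x_2=\lambda/(1+\lambda)$. At height $h+1$, take $j_h$ active children and $k-j_h$ off children, where $j_h$ is the least number that makes the odds at most $\gamma$. By (1) and $k/\ln\lambda\to\infty$, this number exists and satisfies
$$2\le j_h\le1+\frac{\ln(\lambda/\gamma)}{\ln(1+x_h)}\le k .$$
Replacing an off child by an active one divides the odds by at most $2$, so $x_{h+1}\in[\gamma/2,\gamma]$. For $h\ge3$ it follows that
$$j_hx_h\le d:=\gamma+(1+\gamma)\ln(\lambda/\gamma).$$

The marginal law of the active vertices of height at least $3$ is a hardcore measure with internal fugacities at least $\lambda-1$. For a function of these spins, the Dirichlet form of the full measure is at most that of the marginal, since further conditioning reduces expected variance. So Proposition 2.2 applies with $\lambda-1$ in place of $\lambda$. As $d\sim(1+\gamma)\ln\lambda$ and $\gamma$ is arbitrary, this gives the lower bound in Theorem 2.

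## 3 Proof of the upper bounds

Under a boundary condition, delete the leaves and the parents of occupied leaves. The remaining vertices keep their heights. We treat the two theorems together by setting
$$(\Omega,d)=\begin{cases}\big(k\omega,\ k\ln(1+\omega)\big)&\text{for Theorem 1,}\\ \big(\ln^{14}\lambda,\ \ln(\lambda/\Omega)\big)&\text{for Theorem 2.}\end{cases}$$
In both cases
$$d\to\infty,\qquad \varepsilon:=d^2/\lambda\to0,\qquad \Omega=o(\sqrt\lambda),\qquad \ln(1+\Omega)=o(d).$$
Fix $z\in(z_*,1)$. We show that the relaxation time is at most $(z/\varepsilon)^h$ times a constant independent of $h$ and of the boundary condition.

Call a vertex $v$ of positive height

- *light* if $\ell_v\ge d$;
- *fast* if the odds of its children sum to more than $\Omega$;
- *regular* if it is light and not fast.

For Theorem 1 all these vertices are regular. In both settings, if $v$ has height at least $2$ and is not fast, then its children are light.

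Define
$$u_N=\sum_{m\ge1}\ \sum_{1+b_2+\dots+b_m=N}(M_1M_{b_2}\cdots M_{b_m})(0,0).$$
The matrix $M(z_*)$ is positive with spectral radius $1$, so $\sum_Nu_Nz_*^N=\infty$. We may therefore fix $N$, depending only on $z$, with
$$z^Nu_N\ge12.\tag{9}$$
From now on, implied constants may depend on $z$ and $N$.

Let $r_v$ be the least constant such that, for all $f$,
$$\frac{\omega_v}{1+\omega_v}(\mu_v^1f-\mu_v^0f)^2\le r_v\mathcal D_v(f).$$
The next lemma is a standard decomposition of variance along the tree, in the spirit of [6].

**Lemma 3.1.** *The relaxation time at height $h$ is at most $\sum_{j=0}^h\max\{r_v:v\text{ has height }j\}$, with empty maxima read as $0$.*

**Proof.** Condition on $\sigma_v$. The variance of the conditional mean of $f$ is at most $r_v\mathcal D_v(f)$. Apart from fixed spins, $\mu_v^0$ and $\mu_v^1$ are products of the measures $\mu_x$ over the children and grandchildren of $v$ respectively. By tensorization and (3), the relaxation time of $\mu_v$ is thus at most $r_v$ plus the largest relaxation time of these $\mu_x$. Now use induction. $\square$

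#### One level of the tree

Give the children $u$ of $v$ independent exponential clocks of rates $\ln(1+\omega_u)$. Let $U_i$ be the set of the first $i$ children to ring, and let $J$ be the number that ring by time $1$. Then $U_J$ is distributed as the set of occupied children under $\mu_v^0$. Given $f$, put
$$g(A)=\mu_v^0(f\mid\text{the set of occupied children is }A).$$

**Lemma 3.2.** *Let $v$ have fugacity $\lambda$, and let $\bar r$ be the largest $r_u$ among its children. There is an absolute constant $C_0$ such that, for $i\in\{0,2\}$,*
$$\mathbb E\big[(g(U_i)-\mu_v^0f)^2;\,J\ge i\big]\le\frac{C_0\lambda\bar r}{(1+\ell_v)^{i+1}}\cdot\frac{\mathcal D_v^0(f)}{\omega_v}.$$
*For $i=0$, one may replace $1+\ell_v$ by $(\sum_u\omega_u)^{1/2}$.*

**Proof.** Write $\ell=\ell_v$ and $\omega^A=\prod_{u\in A}\omega_u$, and set
$$Q_j=\sum_{|A|=j}\sum_{u\notin A}\omega^{A+u}\big(g(A+u)-g(A)\big)^2,\qquad Q=\sum_jQ_j .$$
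The occupied siblings of $u$ form the set $A$ with probability $\omega^A(1+\omega_u)e^{-\ell}$. Apply the definition of $r_u$ to $f$ averaged over the other subtrees given this event. By convexity,
$$Q\le e^\ell\bar r\,\mathcal D_v^0(f)=\lambda\bar r\,\mathcal D_v^0(f)/\omega_v .$$
The Efron–Stein inequality gives $\mathrm{Var}\,g(U_J)\le e^{-\ell}Q$.

At time $t\le1$, the set that has rung equals $A$ with probability
$$e^{-t\ell}\prod_{u\in A}\big((1+\omega_u)^t-1\big)\le e^{-t\ell}t^{|A|}\omega^A .$$
Hence $\Delta_j=(g(U_{j+1})-g(U_j))\mathbf 1_{J>j}$ satisfies $\mathbb E\Delta_j^2\le m_jQ_j$, where $m_j=\int_0^1t^je^{-t\ell}\,dt$.

Let $\mathcal F$ be the history up to the $i$th ring. On $\{J\ge i\}$,
$$g(U_i)-\mu_v^0f=\mathbb E[g(U_J)-\mu_v^0f\mid\mathcal F]-\sum_{j\ge i}\mathbb E[\Delta_j\mid\mathcal F].$$
The first term has second moment at most $e^{-\ell}Q$. Also $\mathbb P(J>j\mid\mathcal F)\le\pi_j:=\mathbb P(\mathrm{Poisson}(\ell)>j-i)$. By Cauchy–Schwarz, the sum has second moment at most
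$$\Big(\sum_{j\ge i}\sqrt{\pi_jm_jQ_j}\Big)^2\le Q\int_0^1t^i\min\Big\{\frac1{1-t},\ell\Big\}e^{-t\ell}\,dt=O\big(Q(1+\ell)^{-i-1}\big).$$
The last step follows by splitting the integral at $1/2$. This proves the first claim.

For the second, let $u$ be a child with the largest odds, and pass through the four values
$$g(\emptyset),\qquad g(\{u\}),\qquad \mathbb E[g(U_J)\mid u\in U_J],\qquad \mathbb Eg(U_J).$$
Each squared increment is $O(Q/\omega_u)$. The first is bounded by a term of $Q/\omega_u$. For the second, apply the argument above with $i=0$ to the function $A\mapsto g(A+u)$ on the siblings of $u$, whose form is at most $Q/\omega_u$. The third is at most $e^{-\ell}Q(1+\omega_u)/\omega_u\le Q/\omega_u$.

Finally, the odds of the children sum to at most $\ell(1+\omega_u)\le2\max\{1+\ell,\omega_u\}^2$. So the better of our two bounds gives the second claim. $\square$

At a regular vertex, the total clock rate is at least $d$ and each single rate is $o(d)$. Thus $\mathbb P(J\ge2)=1-o(1)$. *From now on, the clocks at regular vertices are conditioned on $J\ge2$.* Prescribing the first child to ring, the second, or both, then has probability at most
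$$(1+o(1))\prod_{u\text{ prescribed}}\frac{\omega_u}{d}.\tag{10}$$
Let $R_v(i)$ be the least constant such that, for all $f$,
$$\mathbb E(g(U_i)-\mu_v^0f)^2\le R_v(i)\,\mathcal D_v^0(f)/\omega_v .$$
We define this for $i=0$ at all vertices, and for $i=1,2$ at regular ones.

**Proposition 3.3.** *Far enough along the sequence of parameters there is $K_0=K_0(k,\lambda,z)$ such that, with $K_h=K_0(z/\varepsilon)^h$ and $C_1=8C_0/z$, every vertex $v$ of height $h\ge1$ satisfies:*

a) *$R_v(0)\le C_1dK_h$ if $v$ is light, and $R_v(0)\le K_h/d$ if $v$ is fast.*

b) *$R_v(2)\le C_1K_h/d$ if $v$ is regular.*

c) *$R_v(1)\le K_h$ if $v$ is regular.*

d) *$r_v\le d^3K_h$, and $r_v\le4K_h$ if $v$ is light.*

The constant $z_*$ enters through c), which we prove by looking $N$ levels down.

#### Combs

For a connected set $S\subset T_v$ containing $v$, let $\partial S$ be the set of children of its vertices that lie outside $S$. Put
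$$E_S=\{\sigma=0\text{ on }\partial S\},\qquad \nu_S=\mu_v^0(\cdot\mid E_S).$$
We use only sets $S$ that lie within depth $N+1$ of $v$ and contain no vertex of height $0$. Given $E_S$ and the spins on $S$, the subtrees at $x\in\partial S$ are independent with laws $\mu_x^0$.

Let $Z(S)=\sum_I\lambda^{|I|}$, summed over the independent sets of $S$ that avoid its root. By (1), the event that $S\cup\partial S$ is empty has $\mu_v^0$-probability $\prod_{x\in S}\omega_x/\lambda$. Hence
$$\mu_v^0(E_S)=Z(S)\prod_{x\in S}\frac{\omega_x}{\lambda}.\tag{11}$$

Rearranging the spins inside $S$ has a cost independent of the height. Precisely, there is $L=L(k,\lambda,N)$ such that for independent sets $I,I'\subset S$,
$$\big|\mu_v(f\mid E_S,\sigma_S=I)-\mu_v(f\mid E_S,\sigma_S=I')\big|\le\begin{cases}L\sqrt{\mathcal D_v(f)}&\text{always,}\\ L\sqrt{\mathcal D_v^0(f)/\omega_v}&\text{if }v\notin I\cup I'.\end{cases}\tag{12}$$
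To see this, remove the vertices of $I$ one at a time and then insert those of $I'$. Each step is a Glauber move, and each conditioning event has probability bounded below in terms of $k,\lambda,N$. So Cauchy–Schwarz bounds each step by the Dirichlet form.

A *comb* in a rooted tree is a pair $(S,y)$ with $y\in\partial S$, where $S$ consists of the strict ancestors of $y$ and at most one further descending path hanging from each of them. Its *depth* is the depth of $y$. Its *shape* is the sequence of lengths of the hanging paths, zeros included.

Fix a regular vertex $v$ of height greater than $N+2$, and a function $f$ with $\mathcal D_v^0(f)=\omega_v$. Let $\mathbb B$ be the ordered binary tree of depth $N+1$. We define a random partial embedding $\phi$ of $\mathbb B$ into $T_v$. The root goes to $v$. Whenever $\phi(x)$ is regular, the two children of $x$ go to the first and second children of $\phi(x)$ to ring. Clocks at different vertices are independent.

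For connected $S\subset\mathbb B$ containing the root, put
$$F(S)=\nu_{\phi(S)}f,\qquad w(S)=(d/\lambda)^{|S|}Z(S).$$
For a comb $(S,y)$ in $\mathbb B$, let $\bar f$ be the $\nu_{\phi(S)}$-average of $f$ over the spins outside $T_{\phi(y)}$, and put
$$\Gamma(S,y)=\mathcal D^0_{\phi(y)}(\bar f)/\omega_{\phi(y)} .$$
We set $\Gamma(S,y)=0$ if $\phi$ is not defined on all of $S\cup\{y\}$.

**Lemma 3.4.** *For any family of combs in $\mathbb B$ with a common depth $j\ge1$ and distinct shapes,*
$$\sum w(S)\,\mathbb E\Gamma(S,y)\le3 .$$

**Proof.** Call a comb of $T_v$ *admissible* if it lies within depth $N+1$ and each of its vertices other than $v$, including $y$, has a regular parent. Images under $\phi$ are admissible, and two combs of the same shape are isomorphic in exactly one way. By (10) and (11),
$$w(S)\,\mathbb P\big(\phi(S)=S',\ \phi(y)=y'\big)\le(1+o(1))\,\mu_v^0(E_{S'})\,\omega_{y'}/\omega_v .$$
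So it suffices to prove
$$\sum_{(S,y)}\mu_v^0(E_S)\,\mathcal D_y^0(\bar f)\le(2+o(1))\,\mathcal D_v^0(f),\tag{13}$$
where the sum is now over the admissible combs of depth $j$ in $T_v$.

Fix $y$, and consider only admissible combs with this $y$. Let $n_S$ count the combs $S'\not\subset S$ for which $E_{S'}$ holds. We first show that $\nu_S(n_S)=o(1)$.

Such an $S'$ is determined by $S'\cap S$, for which there are $O(1)$ choices, and by a non-empty family of descending paths $P$ starting at distinct vertices $x\in\partial S$. The event $E_{S'}$ implies all the events $E_P$, which are independent under $\nu_S$. Every vertex of these paths has a regular parent. So by (4) and (11), the sum of $\mu_x^0(E_P)$ over all possible single paths is at most
$$\beta:=|S|\sum_{a\ge1}(2\Omega/\sqrt\lambda)^a=o(1).$$
Therefore $\nu_S(n_S)=O(e^\beta-1)=o(1)$.

On $E_S$, put $\theta_S=1$ if $n_S=0$. Otherwise let $\theta_S$ be the total number of combs $S'$ for which $E_{S'}$ holds. That number is at most $n_S+2^{|S|}$, so $\nu_S(\theta_S)=1+o(1)$. For a given configuration, at most one $S$ has both $E_S$ and $n_S=0$. Consequently
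$$\sum_S\mathbf 1_{E_S}/\theta_S\le2\cdot\mathbf 1_{\sigma_y=0}.$$

Let $\psi$ be $\mathcal D_y^0(f)$ computed with the spins outside $T_y$ held fixed, viewed as a function of those spins. The triangle inequality and Cauchy–Schwarz give
$$\mathcal D_y^0(\bar f)\le\big(\nu_S\sqrt\psi\big)^2\le\nu_S(\theta_S)\,\nu_S(\psi/\theta_S).$$
The terms of (13) with this $y$ thus sum to at most $(2+o(1))\mu_v^0(\psi\mathbf 1_{\sigma_y=0})$. The last expectation is at most the contribution to $\mathcal D_v^0(f)$ of updates inside $T_y$. These subtrees are disjoint for different $y$ of depth $j$, so (13) follows. $\square$

#### The induction

**Proof of Proposition 3.3.** Choose $K_0\ge dL^2$ so large that all claims hold at heights up to $N+2$. This is possible because only finitely many subtrees of those heights occur, and the dynamics on each is irreducible. Let $v$ have height $h>N+2$, and assume the claims at smaller heights. Note that $\lambda K_{h-1}=d^2K_h/z$.

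*Parts a) and b).* If $v$ is fast, we are in the setting of Theorem 2 and $\sqrt\Omega\ge d^7$. Lemma 3.2 gives
$$R_v(0)\le C_0\lambda d^3K_{h-1}/d^7\le K_h/d .$$
If $v$ is not fast, its children are light, so
$$R_v(0)\le\frac{4C_0d^2K_h}{z(1+\ell_v)}.\tag{14}$$
This proves a). The case $i=2$ of Lemma 3.2, with $\mathbb P(J\ge2)\ge1/2$, proves b).

*Part c).* Normalize $\mathcal D_v^0(f)=\omega_v$ and put $X=g(U_1)-\mu_v^0f$. We must show that $\|X\|^2\le K_h$. Here and below, $\|\cdot\|$ is the $L^2$ norm over $\phi$, restricted to the event that $\phi$ is defined on the sets involved. Write $Y\approx Y'$ if $\|Y-Y'\|=o(\sqrt{K_h})$. By the choice of $K_0$ we have $L=o(\sqrt{K_h})$.

Let $(S,y)$ be a comb in $\mathbb B$ of depth $j\ge1$. Let $S^{(i)}$ be $S$ together with $y$ and its first $i$ children. Apply the definition of $R_{\phi(y)}(i)$ to $\bar f$, and use (12) on $\phi(S^{(i)})$. The induction hypothesis gives
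$$\|F(S^{(i)})-F(S)\|\le\big(c_iK_{h-j}\,\mathbb E\Gamma(S,y)\big)^{1/2}+L,\qquad (c_0,c_1,c_2)=\Big(C_1d,\ 1,\ \frac{C_1}d\Big).\tag{15}$$
On the event that $\phi(y)$ is fast, $c_0$ may be replaced by $1/d$. Lemma 3.4 for a single comb now shows that
$$F(S^{(i)})\approx F(S)\quad\text{whenever}\quad c_i\,\varepsilon^j/w(S)\to0.\tag{16}$$

Given a comb $(S,y)$, form $S_{a,b}$ by adding $y$ and two descending paths. The first has $a$ vertices and starts at the first child of $y$. The second has $b$ vertices and starts at the second child. Both continue through first children.

We define *chains* recursively, up to depth $N$. The initial chain $(S_1,y_1)$ has $S_1$ equal to the root and its first child, and $y_1$ equal to the second child. If $(S,y)$ is a chain, $b\ge1$, and $y'$ is the last vertex of either new path in $S_{b,b}$, then $(S_{b,b}\setminus\{y'\},y')$ is a chain. This step appends a block of size $b$ and increases the depth by $b$.

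A chain $(S,y)$ of depth $j$ has $|S|=2j$. Taking $x_1,x_3,\dots$ in every block gives an independent set of size $j$ that avoids both the root and the parent of $y$. It can be combined with any independent set of the path $S_{a,b}\setminus S$. Hence
$$w(S)\ge\varepsilon^j,\qquad w(S_{a,b})\ge d\,\varepsilon^{j+(a+b)/2}\quad\text{if }a+b\text{ is even}.$$
By (16) we obtain the following relations, together with their mirror images.

| Relation | $i$ | Depth of the comb | Ratio in (16) |
|---|---|---|---|
| $F(S)\approx F(S_{1,1})$ | $2$ | $j$ | $O(1/d)$ |
| $F(S_{a,a})\approx F(S_{a+1,a})$ | $0$ | $j+a+1$ | $O(\varepsilon)$ |
| $F(S_{a,a})\approx F(S_{a+2,a})$ | $1$ | $j+a+1$ | $O(\varepsilon/d)$ |
| $F(S_{a+2,a})\approx F(S_{a+2,a+2})$ | $1$ | $j+a+1$ | $O(1/d)$ |

Put $H(S,y)=F(S\cup\{y\})-F(S)$. If $(S',y')$ is obtained from the chain $(S,y)$ by appending a block of size $b$, these relations give
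$$H(S',y')\approx F(S_{b,b})-F(S_{b-1,b-1})\approx(-1)^b\big(F(S_{0,0})-F(S_{1,1})\big)\approx(-1)^bH(S,y).$$
Every set used here is contained in $S'\cup\{y'\}$. Moreover, part b) at $v$ and (12) give $X\approx g(U_1)-g(U_2)\approx-H(S_1,y_1)$. So for every chain,
$$X\approx\pm H(S,y)\quad\text{on the event that }\phi\text{ is defined on }S\cup\{y\}.\tag{17}$$

Let $\mathcal G$ be the event that $\phi$ maps $y_1$ and all its descendants of depth at most $N$ to regular vertices. If $\mathcal G$ fails, then $\phi(y)$ is defined and fast for one of these $O(1)$ vertices $y$. On that event, $\phi$ is defined on the chain of blocks of size $1$ that ends at $y$. For this chain, (16) with $c_0=1/d$ gives $H\approx0$ on the same event. By (17),
$$\|X\mathbf 1_{\mathcal G^c}\|=o(\sqrt{K_h}).$$

Now take one chain of depth $N$ for each sequence of block sizes $(1,b_2,\dots,b_m)$ with sum $N$. Their shapes are distinct. Counting only independent sets of size $N$ shows that their weights sum to at least $\varepsilon^Nu_N$. By Lemma 3.4, one of these chains $(S,y)$ has
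$$\mathbb E\Gamma(S,y)\le\frac{3}{\varepsilon^Nu_N}.$$
On $\mathcal G$ we have $X\approx\pm H(S,y)\approx\pm(F(S_{1,0})-F(S))$. Using (15) with $i=1$ and then (9),
$$\|X\|\le\Big(\frac{3K_h}{z^Nu_N}\Big)^{1/2}+o(\sqrt{K_h})\le\Big(\frac12+o(1)\Big)\sqrt{K_h}.$$
This proves c).

*Part d).* Pass from $\mu_v^1f$ to $g(\emptyset)$ by (12), and then to $\mu_v^0f$. With (3), this gives $r_v\le2R_v(0)+2L^2$. By a) and (14), we get $r_v\le d^3K_h$ for every $v$, and $r_v\le4K_h$ for fast $v$.

It remains to treat regular $v$. Let $u$ be the first child to ring, and pass through the values
$$\mu_v^1f,\qquad \mu_v^1(f\mid\text{all children of }u\text{ are empty}),\qquad g(\{u\}),\qquad \mu_v^0f .$$
For the first increment, apply a) at $u$ to $f$ averaged over the other subtrees under $\mu_v^1$. By (10), $u$ is chosen with probability at most $2\omega_u/d$, so this increment has mean square at most $2C_1K_{h-1}\mathcal D_v^1(f)$. The second increment is bounded by (12), and the third by c). Together with (3), these give
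$$r_v\le3\big(2C_1K_{h-1}+L^2+K_h\big)\le4K_h .$$
This completes the induction. $\square$

By Lemma 3.1 and Proposition 3.3(d), the relaxation time at height $h$ is at most $C(k,\lambda,z)\,(z\lambda/d^2)^h$, uniformly in the boundary condition in the case of Theorem 2. We have $d\sim\ln(k\lambda)$ for Theorem 1 and $d\sim\ln\lambda$ for Theorem 2. Since $z>z_*$ was arbitrary, both upper bounds follow. With Section 2, this proves Theorems 1 and 2.
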